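# Instrument-free local composite quantile regression with endogenous null recurrent autoregressive regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we consider a nonparametric location-scale regression whose regressor is a Harris recurrent Markov chain and whose error depends on the current and all past innovations of that chain. The regressor is a monotone nonlinear autoregression with light-tailed innovations. Its drift is unknown, piecewise smooth, and strictly inside Lamperti's range of null recurrence. The error needs no moments, but has a smooth conditional distribution and stretched exponential memory. We show that, within this class, ordinary local constant composite quantile regression (CQR) is robust to endogeneity only when the regressor is exactly a random walk. We then construct a weighted local CQR estimator which uses no instrument, is asymptotically normal, and attains the optimal exogenous rate for twice differentiable functions throughout the class. Its weights are obtained by replaying innovations observed far from the origin through the estimated dynamics. Conversely, for every smooth, strictly monotone, positive recurrent autoregression with such innovations, no estimator attains the exogenous rate uniformly over the same class of errors.

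## 1. Introduction

Over the last twenty-five years, nonparametric regression with a nonstationary regressor has developed along two lines. The first treats the regressor as a Harris recurrent Markov chain, and so accommodates nonlinear dynamics such as threshold adjustment (Karlsen and Tjøstheim, 2001; Karlsen et al., 2007; Li and Li, 2016; Bertail et al., 2024). The second treats it as the partial sum of a linear process. A central result of the second line, due to Wang and Phillips (2009), is that kernel regression remains consistent and asymptotically normal when the regressor is endogenous. Extensions and related results are given by Wang and Phillips (2016), Duffy (2017), Mosaferi and Kaiser (2021) and Chen and Stengos (2026), all for regressors with linear dynamics.

In this paper, we ask whether the Markov framework has a counterpart of this result. The model is

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n, \tag{1.1}$$

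$$X_t=\mu(X_{t-1})+\varepsilon_t,\qquad \mu(x)=x+a(x), \tag{1.2}$$

where $m$, $\sigma$ and the drift $a$ are unknown. The stationary error $e_t$ is an unknown function of $\varepsilon_t,\varepsilon_{t-1},\dots$ and of further noise.

Li and Li (2016) studied the local CQR estimator of Kai et al. (2010) in model (1.1) when $\{e_t\}$ is independent of $\{X_t\}$, and singled out this independence as hard to relax. Karlsen et al. (2007, Section 4) allowed a restricted form of dependence and observed that it may disappear asymptotically. When it does not disappear, we know of no method for recovering $m$ in the setting above. Control functions (Newey et al., 1999) built from finitely many lags are not sufficient, since the error may depend on every lag.

We assume that $\mu$ is nondecreasing, that the innovations are independent and identically distributed (i.i.d.) with a smooth light-tailed density, and that the error has a smooth conditional distribution and stretched exponential memory. Under the conditions of Section 3 we obtain three results.

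First, suppose that the drift is piecewise smooth, $a'(x)=O(x^{-2})$ and $\limsup_{|x|\to\infty}|2xa(x)|<\mathsf{Var}(\varepsilon_t)$. This class contains the random walk, threshold models with a unit root outer regime, and chains with every recurrence exponent in $(0,1)$. We construct an estimator of $m(x_0)$ that is asymptotically normal and attains the rate which is optimal under exogeneity (Theorem 3.1 and Corollary 3.1).

Second, a new estimator is needed. For every chain in this class other than the random walk, the ordinary local constant CQR estimator is inconsistent under some i.i.d. standard normal endogenous error (Theorem 4.1).

Third, if $\mu$ is smooth with slope bounded away from zero and the chain is positive recurrent, no estimator attains the exogenous rate uniformly (Theorem 4.2). Consequently, among smooth recurrent chains for which $2xa(x)$ has a finite limit, and apart from two boundary values of that limit, the exogenous rate survives endogeneity if and only if the chain is null recurrent (Corollary 4.1).

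The estimator exploits the time that a null recurrent chain spends far from the origin. There the regressor is nearly exogenous, so innovations and errors can be recovered in pairs. We feed these innovations into the estimated dynamics near $x_0$, and read off the distribution of the errors that accompany a visit to $x_0$. This resembles the autoregression bootstrap of Franke et al. (2002), except that innovations keep their order and their errors. That the movement of a regressor can act as an instrument is an idea of Wang and Phillips (2009) and Phillips and Su (2011). Reweighting local quantiles to remove a bias was proposed by Sun et al. (2013) for asymmetric exogenous errors.

The paper proceeds as follows. Section 2 introduces the estimator and Section 3 gives its asymptotic theory. Section 4 contains the two negative results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

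## 2. Methodology

We first describe what local smoothing estimates under endogeneity, and then construct the correction.

### 2.1. The local error distribution

Let $X_0$ be nonrandom, and let $\xi_t=(\varepsilon_t,\eta_t)$, $t\in\mathbb Z$, be i.i.d. Here $\varepsilon_t$ has density $f$ and $\eta_t$ is independent of $\varepsilon_t$. As in Wu (2005), write $e_t=g(\xi_t,\xi_{t-1},\dots)$. Since $g$ is arbitrary, we may take $\eta_t$ to be standard normal.

Let $\pi$ be the invariant measure of $\{X_t\}$ and $p$ its density, and let $\mathsf E_y$ denote expectation for the chain started at $y$. The effective sample size is

$$N_n=\sum_{t=1}^n\mathsf P(|X_t|\le1).$$

It is of order $n$ under positive recurrence, and of order $n^\beta$ times a slowly varying function under $\beta$-null recurrence.

Suppose that $e_t$ is approximated by $e_{t,j}=g_j(\xi_{t-j+1},\dots,\xi_t)$, and put

$$\Gamma_j(c,u\mid w)=\mathsf P\{e_{j,j}\le c\mid \varepsilon_j=u,\ (\xi_1,\dots,\xi_{j-1})=w\},$$

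$$J_j(x,c)=\int\mathsf E_y\big[f(x-\mu(X_{j-1}))\,\Gamma_j(c,x-\mu(X_{j-1})\mid\xi_1,\dots,\xi_{j-1})\big]\pi(dy).$$

The *local error distribution* is

$$F_e(c\mid x)=\lim_{j\to\infty}J_j(x,c)/p(x). \tag{2.1}$$

Lemma A.2 shows that the limit exists. It is the long-run distribution of $e_t$ at the times when $X_t$ is near $x$, and it need not equal the marginal distribution $F_e$.

Fix $M\ge2$ and let $\tau_l=l/(M+1)$, $l=1,\dots,M$. Write $c_l$ and $c_l(x_0)$ for the $\tau_l$-quantiles of $F_e$ and $F_e(\cdot\mid x_0)$, and $f_e$ and $f_e(\cdot\mid x_0)$ for their densities.

Let $K_t=K((X_t-x_0)/h)$, where $K$ is a kernel and $h$ a bandwidth. Let $\widehat b_l$ be the $\tau_l$-quantile of

$$\widehat F(y)=\sum_{t=1}^nK_tI(Y_t\le y)\Big/\sum_{t=1}^nK_t .$$

The ordinary local constant CQR estimator is $\widetilde m(x_0)=M^{-1}\sum_l\widehat b_l$. We shall see that $\widehat b_l$ estimates $m(x_0)+\sigma(x_0)c_l(x_0)$. The task is therefore to estimate the $c_l(x_0)$ up to a common scale factor.

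### 2.2. Replay-weighted local CQR estimator

Define

$$k=\lceil e^{\sqrt{\log n}}\rceil,\qquad n_0=\lfloor n/2\rfloor,\qquad R=\sqrt n/k,\qquad h_0=n^{-1/10},$$

$$B_1=\lfloor n/k^6\rfloor,\qquad B_2=\lfloor B_1/k^2\rfloor,\qquad B=B_1+B_2,\qquad B_0=h_0\sqrt{B_1}/k .$$

**Step 1: the dynamics.** Let $\mathcal A$ be the class of functions $\tilde a$ for which $x+\tilde a(x)$ is nondecreasing, and $\mathbb R$ splits into at most $k$ intervals on each of which $\tilde a$ and its first three derivatives are bounded by $k$. Let $\mathcal N\subset\mathcal A$ be a smallest $h^{5/2}$-net in $L^2[-2k^2,2k^2]$. Let $\widehat a\in\mathcal N$ minimize

$$\sum_{1\le t<n_0}\{X_{t+1}-X_t-\tilde a(X_t)\}^2I(|X_t|\le2k^2),$$

and put $\widehat\mu(x)=x+\widehat a(x)$.

**Step 2: errors far from the origin.** Let $\zeta=\min\{t\ge n_0:|X_t|\ge R\}$ and $s_i=\zeta+i(k+1)$, $0\le i\le B$. For $l=1,M$, let $\widehat q_l(z)$ be the sample $\tau_l$-quantile of

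$$\{Y_{s_i}:1\le i\le B_1,\ |X_{s_i}-z|\le h_0\}.$$

Set $\iota(z)=1$ if this sample has at least $B_0$ members, and $\iota(z)=0$ otherwise. For $i$ in $\mathcal R=\{B_1<i\le B:\iota(X_{s_i})=1\}$, let $\widehat e_i$ be the truncation to $[-k,k]$ of

$$\frac{Y_{s_i}-\widehat q_1(X_{s_i})}{\max\{\widehat q_M(X_{s_i})-\widehat q_1(X_{s_i}),\,1/k\}} .$$

**Step 3: replay.** Let $\mathcal T=\{1\le t\le n_0-k:|X_t|\le k^2\}$. For $t\in\mathcal T$ and $i\in\mathcal R$, start from $X_t$ and apply in turn the $k$ maps

$$x\mapsto\widehat\mu(x)+(X_s-X_{s-1}),\qquad s=s_i-k+1,\dots,s_i .$$

Call the end point $X^*_{t,i}$, and put $W_i=\sum_{t\in\mathcal T}K((X^*_{t,i}-x_0)/h)$. Let $c_l^*$ and $c_l^\circ$ be the $\tau_l$-quantiles of

$$F^*(c)=\frac{\sum_{i\in\mathcal R}W_iI(\widehat e_i\le c)}{\sum_{i\in\mathcal R}W_i}\quad\text{and}\quad F^\circ(c)=\frac{\sum_{i\in\mathcal R}I(\widehat e_i\le c)}{\#\mathcal R},$$

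and let $\widehat d_l=c_l^*-M^{-1}\sum_jc_j^\circ$.

**Step 4: weighting.** For $d\in\mathbb R^M$ with average $\bar d$, define

$$w_l(d)=\frac1M-\frac{\bar d\,(d_l-\bar d)}{\sum_j(d_j-\bar d)^2}.$$

These weights are invariant to rescaling of $d$, and satisfy $\sum_lw_l(d)=1$ and $\sum_lw_l(d)d_l=0$. The estimator is

$$\widehat m(x_0)=\sum_{l=1}^M\widehat w_l\widehat b_l,\qquad \widehat w_l=w_l(\widehat d). \tag{2.2}$$

If any step is undefined, set $\widehat m(x_0)=0$. The probability of this tends to zero.

## 3. Asymptotic theory

We begin with the regularity conditions. Fix $\gamma\in(0,1)$ and a sufficiently large constant $C_0$.

**Assumption 1.** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

**Assumption 2.** $\mathsf E\varepsilon_t=0$ and $\mathsf E\varepsilon_t^2=v$. The density $f$ is positive and twice continuously differentiable, and $f,f',f''$ decay at least exponentially. Also $\int f'^2/f<\infty$, and $\int f^2(u+d)/f(u)\,du$ is bounded for $d$ in bounded sets.

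**Assumption 3.** $\mu$ is nondecreasing. The line splits into finitely many intervals on each of which $a$ and its first three derivatives are bounded. As $|x|\to\infty$, $a'(x)=O(x^{-2})$ and $\limsup|2xa(x)|<v$.

**Assumption 4.** For each $j\ge1$, $\mathsf P(|e_t-e_{t,j}|>\delta_j)\le\delta_j$, where $\delta_j=C_0\exp(-j^\gamma)$. The first and second partial derivatives of $\Gamma_j(c,u\mid w)$ in $(c,u)$ are bounded by $C_0$.

**Assumption 5.** The quantiles $c_l$ and $c_l(x_0)$ lie in $[-C_0,C_0]$, the corresponding densities are at least $1/C_0$ there, and $\sum_lc_l=0$.

**Assumption 6.** The first two derivatives of $m$ and $\sigma$ are bounded by $C_0$ on $\mathbb R$. Also $\sigma\ge1/C_0$ and $\sigma(x_0)\le C_0$.

**Assumption 7.** The bandwidth is nonrandom, $h\ge N_n^{-1/2}$ and $h=O(N_n^{-1/5})$.

Assumption 2 holds for normal and logistic innovations. If $2xa(x)\to\vartheta v$, the classification of Lamperti (1960, 1963) gives transience for $\vartheta>1$ and positive recurrence for $\vartheta<-1$. Assumption 3 thus covers the interior of the null recurrent range. It also permits jumps of the drift at unknown thresholds.

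Assumption 4 imposes no moment condition, and does not require the dependence between $e_t$ and the innovations to be small or linear. The condition $\sum_lc_l=0$ fixes the location of the marginal error distribution, and holds if that distribution is symmetric. Assumption 6 is global because Step 2 uses observations far from $x_0$.

Let $\mathcal M$ be the class of triples $(m,\sigma,g)$ satisfying Assumptions 4–6, the law of $\{X_t\}$ being fixed. Put $\nu_0=\int K^2$, $w_l=w_l(c_1(x_0),\dots,c_M(x_0))$, $\varphi_l=f_e(c_l(x_0)\mid x_0)/\sigma(x_0)$ and

$$\sigma_*^2(x_0)=\nu_0\sum_{l=1}^M\sum_{j=1}^Mw_lw_j\frac{\tau_l\wedge\tau_j-\tau_l\tau_j}{\varphi_l\varphi_j}. \tag{3.1}$$

**Theorem 3.1.** *Suppose that Assumptions 1–7 hold. There is a nonrandom $\mathcal B_n=O(h^2)$ such that*

$$\frac{\sqrt{\sum_{t=1}^nK_t}}{\sigma_*(x_0)}\,\big\{\widehat m(x_0)-m(x_0)-\mathcal B_n\big\}\xrightarrow{d}\mathsf N(0,1). \tag{3.2}$$

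*Both the bound on $\mathcal B_n$ and the convergence are uniform over $\mathcal M$.*

The variance (3.1) is that of the infeasible estimator $\sum_lw_l\widehat b_l$, which knows the local error distribution. Learning the drift and the endogeneity therefore adds nothing to it.

If the errors are independent of the regressor, then $F_e(\cdot\mid x_0)=F_e$ and $w_l=1/M$. In that case (3.1) is the variance in Corollary 3.1 of Li and Li (2016), so the correction costs no asymptotic variance when it is not needed.

For the next result, let $\widehat N=1+\#\{1\le t\le n:|X_t|\le1\}$, and let $\widehat h$ be the largest integer power of two not exceeding $\widehat N^{-1/5}$.

**Corollary 3.1.** *Under Assumptions 1–6, the estimator with bandwidth $\widehat h$ satisfies*

$$\widehat m(x_0)-m(x_0)=O_P(N_n^{-2/5})$$

*uniformly over $\mathcal M$. No estimator has a faster uniform rate, even if $\sigma\equiv1$ and the errors are known to be i.i.d. standard normal and independent of $\{X_t\}$.*

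For inference, let $\widehat\varphi_l=k\{\widehat F(\widehat b_l+1/k)-\widehat F(\widehat b_l-1/k)\}/2$. Define $\widehat\sigma_*(x_0)$ by inserting $\widehat w_l$ and $\widehat\varphi_l$ in (3.1).

**Corollary 3.2.** *If Assumptions 1–7 hold and $N_nh^5\to0$, then, uniformly over $\mathcal M$,*

$$\sqrt{\textstyle\sum_tK_t}\,\{\widehat m(x_0)-m(x_0)\}/\widehat\sigma_*(x_0)\xrightarrow{d}\mathsf N(0,1).$$

## 4. Ordinary local CQR smoothing and positive recurrent regressors

In this section, we show that neither the correction nor null recurrence can be dispensed with.

### 4.1. Ordinary local CQR smoothing

**Theorem 4.1.** *Under Assumptions 1–7,*

$$\widetilde m(x_0)\xrightarrow{P}m(x_0)+\frac{\sigma(x_0)}M\sum_{l=1}^Mc_l(x_0).$$

(i) *If $a\equiv0$, the limit is $m(x_0)$.*

(ii) *If $a\not\equiv0$, then for every $x_0$ there is an i.i.d. standard normal sequence $e_t=g(\xi_t)$, satisfying Assumptions 4 and 5, for which the differences $c_l(x_0)-c_l$ are all nonzero and of the same sign. In particular, $\widetilde m(x_0)$ is inconsistent.*

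Within our class, the robustness found by Wang and Phillips (2009) thus characterizes the random walk. A nonzero drift anywhere destroys it at every point, including points at which the drift vanishes.

### 4.2. Positive recurrent regressors

With a positive recurrent exogenous regressor, local CQR attains the rate $n^{-2/5}$ (Li and Li, 2016, Corollary 3.2).

**Theorem 4.2.** *Suppose that Assumption 2 holds, $\mu'$ and $\mu''$ are bounded, $\inf\mu'>0$, and $\{X_t\}$ is positive Harris recurrent. Then, for every sequence of estimators $\check m_n$ and every $A>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \mathsf P\big\{|\check m_n-m(x_0)|>An^{-2/5}\big\}\ge\frac12 .$$

*This holds even when $\mu$, $f$ and $\sigma\equiv1$ are known.*

**Corollary 4.1.** *Suppose that Assumption 2 holds, $a$ has three bounded derivatives, $\inf\mu'>0$ and $a'(x)=O(x^{-2})$. Suppose that $2xa(x)\to\vartheta v$ as $|x|\to\infty$, where $\vartheta<1$ and $\vartheta\ne-1$. Then $\{X_t\}$ is Harris recurrent. The rate $N_n^{-2/5}$ is attainable uniformly over $\mathcal M$ if and only if $\{X_t\}$ is null recurrent, that is, if and only if $\vartheta>-1$.*

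## 5. Examples

**Example 5.1.** The threshold model $\mu(x)=0.5xI(|x|\le1)+xI(|x|>1)$ with normal innovations, used by Li and Li (2016) following Gao et al. (2013), satisfies Assumptions 2 and 3. Let

$$e_t=\sum_{j\ge0}(\theta_j\varepsilon_{t-j}+\theta_j'u_{t-j}),$$

where the $u_t$ are i.i.d. Cauchy and independent of $\{\varepsilon_t\}$, the coefficients decay geometrically, and $\theta_0'\ne0$. Truncating the sum verifies Assumption 4, and the Cauchy component makes the densities in Assumption 5 positive. Theorem 3.1 applies, although $e_t$ has no mean and may depend on every lag of the regressor.

**Example 5.2.** Let $v=1$ and $a(x)=\vartheta x/\{2(1+x^2)\}$. For $|\vartheta|<1$, the proof of Lemma A.1 gives $N_n=n^{\beta+o(1)}$ with $\beta=(1-\vartheta)/2$. Theorem 3.1 therefore covers every $\beta\in(0,1)$. For $-2<\vartheta<-1$, Theorem 4.2 applies.

**Example 5.3.** The decay of the drift cannot be replaced by its smallness. Let $f$ be symmetric and let $\mu(x)$ be the multiple of $d>0$ nearest to $x$, so that $|a|\le d/2$. Then $\mu(X_t)$ is a centered lattice random walk and $\{X_t\}$ is null recurrent. However, $\sin(2\pi X_t/d)=\sin(2\pi\varepsilon_t/d)$. A small multiple of this term can be moved between $m(X_t)$ and a symmetric i.i.d. error, so $m$ is not identified.

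## 6. Conclusion and discussion

For monotone autoregressions satisfying Assumptions 2 and 3, we have shown that the endogeneity allowed by Assumption 4 can be removed without instruments and without loss in the rate of convergence. Ordinary local constant CQR achieves this only for the random walk. No method achieves it uniformly for smooth, strictly monotone, positive recurrent autoregressions.

Some questions remain open. We do not treat the boundary values $\vartheta=\pm1$, nonmonotone dynamics, or polynomial memory in the errors. Our innovations are independent, so the results do not contain those of Wang and Phillips (2016) for linear processes. The tuning sequences and the net in Section 2.2 were chosen to simplify the proofs and are not meant for practical sample sizes. We have not studied finite sample performance.

## Appendix. Proofs of the main results

We first introduce some notation and state seven lemmas, whose proofs follow those of the main results.

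The triple $(m,\sigma,g)\in\mathcal M$ may vary with $n$, which yields the asserted uniformity. The constant $C$ may change from line to line, but depends neither on $n$ nor on this triple. Let $\mathcal F_t=\sigma(\xi_s:s\le t)$ and $r_n=(N_nh)^{-1/2}$, and let $P$ be the transition kernel.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. For large $n$ we have $\log n\le k=n^{o(1)}$, and $\exp(-k^\gamma/C)$ is negligible. As $a$ is bounded,

$$\mathsf P_y(|X_j-y|>u)\le C\exp(Cj-u/C). \tag{A.1}$$

Let $T(n)$ be the number of complete blocks of the split chain (Nummelin, 1984) constructed in the proof of Lemma A.1. Normalize $\pi$ as the mean occupation measure of a block.

**Lemma A.1.** *Under Assumptions 2 and 3 the chain is null Harris recurrent. For some $\delta>0$, all $L\ge1$ and all large $n$:*

(i) *$n^\delta\le N_n\le n^{1-\delta}$, and $T(n)/N_n$ and $N_n/T(\lfloor n/3\rfloor)$ are $O_P(1)$.*

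(ii) *$\pi[-L,L]\le CL^2$ and $\sum_{t\le n}\mathsf P(|X_t|\le L)\le CL^2N_n$.*

(iii) *If $|\phi|\le I_{[-L,L]}$ and $n'\le n$, then $\mathsf E\{\sum_{t\le n'}\phi(X_t)-T(n')\pi\phi\}^2\le CL^4N_n$.*

(iv) *$\mathsf P(\zeta>3n/4)\to0$.*

By (ii) and the exponential decay of $f$, the densities of $X_1,\dots,X_n$ at $x$ sum to at most $C(1+x^2)N_n$. Also $\#\mathcal T=O_P(k^4N_n)$. By (i) and Assumption 7, we have $h\ge n^{-1/2}$, $h^2=O(r_n)$, $r_n\le n^{-\delta/4}$ and

$$k^C\{h^{1/12}r_n+(nh)^{-1/2}+n^{-2/5}\}=o(r_n). \tag{A.2}$$

**Lemma A.2.** *The limit (2.1) exists. Put $J(x,c)=p(x)F_e(c\mid x)$. On $[x_0-1,x_0+1]\times\mathbb R$, the functions $J_j$ and $J$ have uniformly bounded and Lipschitz gradients, and $|J_j-J|\le C\exp(-j^\gamma/C)$. The same holds for the distribution functions of $e_{t,j}$ and $e_t$.*

This lemma permits a reduction. With probability tending to one, replacing $e_t$ by $e_{t,k}$ changes every $Y_t$ negligibly. All weights and index sets in Steps 1–3 depend only on $\{X_t\}$. Weighted quantiles are 1-Lipschitz in the data, and the truncated residuals are $Ck^2$-Lipschitz. Hence $\widehat b_l$ and $\widehat d_l$ change negligibly. By Lemma A.2, so do the quantiles and densities in Assumption 5. *We therefore assume that $e_t=e_{t,k}$ and $J=J_k$* in Lemmas A.3–A.7 and in the proof of Theorem 3.1. The sum $\sum_lc_l$ is then negligible rather than zero.

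Let $p_h=\int K(u)p(x_0+hu)\,du$ and

$$G(c)=\frac1{p_h}\int K(u)J(x_0+hu,c)\,du,$$

$$G_Y(y)=\frac1{p_h}\int K(u)J\Big(x_0+hu,\frac{y-m(x_0+hu)}{\sigma(x_0+hu)}\Big)du .$$

By Lemma A.2 and the symmetry of $K$, their $\tau_l$-quantiles $c_l^h$ and $q_l^h$ satisfy

$$c_l^h=c_l(x_0)+O(h^2),\qquad q_l^h=m(x_0)+\sigma(x_0)c_l(x_0)+O(h^2). \tag{A.3}$$

**Lemma A.3.** *For nonrandom $y=y_n$, $\widehat F(y)-G_Y(y)=O_P(r_n)$. Moreover, $\sum_tK_t=T(n)hp(x_0)\{1+o_P(1)\}$, $\widehat b_l-q_l^h=O_P(r_n)$, and*

$$\sigma_*^{-1}(x_0)\sqrt{\textstyle\sum_tK_t}\ \sum_lw_l(\widehat b_l-q_l^h)\xrightarrow{d}\mathsf N(0,1).$$

A *window* $V$ is a copy of $(\xi_1,\dots,\xi_k)$. We write $S(V)$ for the sum of its $\varepsilon$-coordinates, and $\mathsf E_V$ for integration over $V$ with everything else fixed. Let $\mathsf X^d(y,V)$ be the end point of the $k$ steps $x\mapsto\widehat\mu(x)+d+\varepsilon_j$ from $y$. It is nondecreasing in $d$ and in each $\varepsilon_j$. Put

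$$W^d(V)=\sum_{t\in\mathcal T}K\Big(\frac{\mathsf X^d(X_t,V)-x_0}h\Big),\qquad\kappa_n=T(n_0-k)hp_h .$$

**Lemma A.4.** (i) *For $|d|,|d'|\le1$, $\mathsf E_V|\mathsf X^d(y,V)-\mathsf X^{d'}(y,V)|\le Ck^3|d-d'|$.*

(ii) *Uniformly in $|d|\le C/R$, and in $c$ in a bounded set or $c=\infty$,*

$$\kappa_n^{-1}\mathsf E_V[W^d(V)I(g_k(V)\le c)]=G(c)+o_P(r_n).$$

**Lemma A.5.** *There is a nonrandom function $a^\circ$ with $|a^\circ|\le C/R$ and, on an enlarged probability space, a random walk*

$$Z_0=X_\zeta,\qquad Z_i=Z_{i-1}+u_i+S(V_i),\quad1\le i\le B,$$

*with the following properties. The variables $u_i\sim f$ and the windows $V_i$ are mutually independent and independent of $\mathcal F_\zeta$. With probability tending to one, for all $i$, we have $Z_i=X_{s_i}$, $V_i=(\xi_{s_i-k+1},\dots,\xi_{s_i})$, and*

$$|X_s-X_{s-1}-\varepsilon_s-a^\circ(Z_i)|\le\rho:=Ck^4/n,\qquad s_i-k<s\le s_i .$$

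We may thus compute Step 2 from $Z_i$ and $m(Z_i)+\sigma(Z_i)g_k(V_i)$. Let $\mathcal G$ be generated by $\mathcal F_\zeta$ and the first $B_1$ pairs $(Z_i,V_i)$.

**Lemma A.6.** *Let $\phi(z,V)$ be a $\mathcal G$-measurable function with values in a Euclidean space, and suppose that $\|\phi(z,V)\|\le\bar\phi(V)$. Then, with $C$ independent of the dimension,*

$$\mathsf E\Big[\Big\|\sum_{i=B_1+1}^B\{\phi(Z_i,V_i)-\mathsf E_V\phi(Z_i,V)\}\Big\|^2\,\Big|\,\mathcal G\Big]\le CkB_2\,\mathsf E_V\bar\phi^2 .$$

For $\iota(z)=1$, define

$$\alpha_1(z)=\frac{\widehat q_1(z)-m(z)}{\sigma(z)},\qquad\alpha_2(z)=\frac{\max\{\widehat q_M(z)-\widehat q_1(z),1/k\}}{\sigma(z)},$$

and $\Delta(z)=|\alpha_1(z)-c_1|+|\alpha_2(z)-(c_M-c_1)|$. For $|c|<k$,

$$\widehat e_i\le c\iff g_k(V_i)\le\alpha_1(Z_i)+\alpha_2(Z_i)c. \tag{A.4}$$

**Lemma A.7.** *$\#\mathcal R/B_2\xrightarrow{P}1$, and $B_2^{-1}\sum_{i\in\mathcal R}\{\Delta^2(Z_i)\wedge1\}=O_P(k^Cn^{-2/5})$.*

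**Proof of Theorem 3.1.** Choose $\bar d=C/R\ge\sup|a^\circ|+\rho$. Let $\overline W(V)$ be the number of $t\in\mathcal T$ for which the interval $[\mathsf X^{-\bar d}(X_t,V),\mathsf X^{\bar d}(X_t,V)]$ meets $[x_0-h,x_0+h]$. Then $W^d\le C\overline W$ for $|d|\le\bar d$.

The last innovation of $V$ translates this interval and has a bounded density. By Lemma A.4(i), $\mathsf E_V\overline W\le C\#\mathcal T(h+k^3\bar d)\le k^Ch\#\mathcal T$. Since $\overline W\le\#\mathcal T$, (A.2) gives

$$\frac{k^C(B_2\mathsf E_V\overline W^2)^{1/2}}{B_2\kappa_n}=O_P\big(k^C(nh)^{-1/2}\big)=o_P(r_n). \tag{A.5}$$

We first replace $W_i$ by $W^{a^\circ(Z_i)}(V_i)$. By Lemma A.5 and monotonicity, their difference is at most $D(Z_i,V_i)$ in absolute value, where

$$D(z,V)=\sum_{t\in\mathcal T}\int_{\mathsf X^{a^\circ(z)-\rho}(X_t,V)}^{\mathsf X^{a^\circ(z)+\rho}(X_t,V)}\frac1h\Big|K'\Big(\frac{x-x_0}h\Big)\Big|dx\le C\overline W(V).$$

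Integrating over the last innovation gives $\mathsf E_VD(z,V)\le Ck^3\rho\,\#\mathcal T$, and $\rho/h\le k^Cn^{-1/2}$. Lemma A.6 and (A.5) therefore yield $\sum_{i>B_1}D(Z_i,V_i)=o_P(B_2\kappa_nr_n)$.

Next, fix a large $C'$ and take an equally spaced grid of $n$ points on $[-C',C']$. The grid divides $\mathbb R$ into cells. Apply Lemma A.6 to the vector with coordinates

$$\iota(z)\,W^{a^\circ(z)}(V)\,I\big[\{g_k(V)-\alpha_1(z)\}/\alpha_2(z)\in\mathcal J\big],$$

where $\mathcal J$ ranges over the dyadic blocks of cells. Each real number lies in $O(\log n)$ blocks, so the vector has norm at most $C\sqrt{\log n}\,\overline W$. Each half-line ending at a grid point is a disjoint union of $O(\log n)$ blocks, as is $\mathbb R$. This is the Rademacher–Menshov device.

By Lemma A.7 and (A.2), the indices with $\Delta(Z_i)>1$ form a fraction $o_P(r_n)$ of $\mathcal R$. Let $\mathcal R'$ consist of the others. Combining (A.4), (A.5) and Lemma A.4(ii), we obtain

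$$\frac1{\kappa_n\#\mathcal R}\sum_{i\in\mathcal R}W_iI(\widehat e_i\le c)=\frac1{\#\mathcal R'}\sum_{i\in\mathcal R'}G\big(\alpha_1(Z_i)+\alpha_2(Z_i)c\big)+o_P(r_n),$$

uniformly over the grid and at $c=\infty$.

Let $\bar\alpha_j$ be the average of $\alpha_j(Z_i)$ over $\mathcal R'$, and expand $G$ about $\bar\alpha_1+\bar\alpha_2c$. The linear terms sum to zero. As $G'$ is Lipschitz, the remainder is $O_P(k^Cn^{-2/5})=o_P(r_n)$ by Lemma A.7. Monotonicity extends the conclusion from the grid to $[-C',C']$. The same argument applies with unit weights and $F_e$ in place of $G$. Hence

$$\sup_{|c|\le C'}\Big\{|F^*(c)-G(\bar\alpha_1+\bar\alpha_2c)|+|F^\circ(c)-F_e(\bar\alpha_1+\bar\alpha_2c)|\Big\}=o_P(r_n).$$

Now $(\bar\alpha_1,\bar\alpha_2)=(c_1,c_M-c_1)+o_P(1)$, and $c_M-c_1\ge1/C$ because $f_e$ is bounded. The relevant densities are bounded below, so inversion gives

$$\bar\alpha_1+\bar\alpha_2c_l^*=c_l^h+o_P(r_n),\qquad\bar\alpha_1+\bar\alpha_2c_l^\circ=c_l+o_P(r_n).$$

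Subtracting the average of the second relation from the first,

$$\bar\alpha_2\widehat d_l=c_l^h+o_P(r_n). \tag{A.6}$$

By scale invariance, $\widehat w_l=w_l+o_P(1)$. Using $\sum_l\widehat w_l=1$, $\sum_l\widehat w_l\widehat d_l=0$, (A.3) and (A.6),

$$\begin{aligned}\widehat m(x_0)-m(x_0)&=\sum_l\widehat w_l\{\widehat b_l-m(x_0)-\sigma(x_0)\bar\alpha_2\widehat d_l\}\\&=\sum_lw_l(\widehat b_l-q_l^h)+\mathcal B_n+o_P(r_n),\end{aligned}$$

where $\mathcal B_n=\sum_lw_l\{q_l^h-m(x_0)-\sigma(x_0)c_l^h\}=O(h^2)$. Lemma A.3 completes the proof. ∎

**Proof of Corollary 3.1.** By Lemma A.1, $\widehat N/N_n$ and its reciprocal are $O_P(1)$. With probability arbitrarily close to one, $\widehat h$ is therefore one of a bounded number of nonrandom bandwidths of order $N_n^{-1/5}$. Theorem 3.1 applies to each of them.

For the lower bound, let $\psi$ be smooth and compactly supported, with $\psi(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le1$. Put $\psi_b(x)=b^2\psi((x-x_0)/b)$. With exogenous standard normal errors, the Kullback–Leibler divergence between $m=0$ and $m=\psi_b$ is $\frac12\sum_t\mathsf E\psi_b^2(X_t)\le CN_nb^5$. Take $b=N_n^{-1/5}$. Two hypotheses with bounded divergence cannot be tested with vanishing errors (Tsybakov, 2009, Theorem 2.2), which proves the claim. ∎

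**Proof of Corollary 3.2.** With probability tending to one, $\widehat b_l\pm1/k$ is within $k^{-2}$ of the nonrandom point $q_l^h\pm1/k$. Monotonicity of $\widehat F$, Lemma A.3 and $kr_n\to0$ give $\widehat\varphi_l-\varphi_l=o_P(1)$. Since $\mathcal B_n=o(r_n)$, the result follows from Theorem 3.1. ∎

**Proof of Theorem 4.1.** The limit follows from Lemma A.3 and (A.3). If $a\equiv0$, then $\pi$ is a multiple of Lebesgue measure. Integrating over $y$ first gives $J_j(x,c)=p(x)\mathsf P(e_{j,j}\le c)$, which proves (i).

For (ii), define a probability measure $Q$ by

$$Q(A)=\frac1{p(x_0)}\int I\{x_0-\mu(y)\in A\}f(x_0-\mu(y))\,\pi(dy).$$

Suppose that $Q$ has density $f$. As $f>0$, the image of $\pi$ under $\mu$ is then $p(x_0)$ times Lebesgue measure. By invariance, $\pi$ is the convolution of this image with $f$, and so equals it. Thus $\mu$ preserves Lebesgue measure.

For $x<x'$, the preimage of $[\mu(x),\mu(x')]$ contains $[x,x']$, and the preimage of $(\mu(x),\mu(x'))$ is contained in $(x,x')$. Hence $\mu(x')-\mu(x)=x'-x$. The drift is therefore constant, and is zero by Assumption 3.

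If $a\not\equiv0$, there is consequently a smooth $\chi$ with $|\chi|,|\chi'|,|\chi''|\le1/2$, $\int\chi f=0$ and $\bar\chi=\int\chi\,dQ\ne0$. Let $\Phi$ be the standard normal distribution function, and construct $e_t=g(\xi_t)$ so that

$$\mathsf P(e_t\le c\mid\varepsilon_t=u)=\Phi(c)+\chi(u)\Phi(c)\{1-\Phi(c)\}.$$

Then $F_e=\Phi$ and $F_e(\cdot\mid x_0)=\Phi+\bar\chi\Phi(1-\Phi)$. Assumptions 4 and 5 hold, and all quantiles move strictly in the same direction. ∎

**Proof of Theorem 4.2.** Let $X_t^y$ start at $y$ and let $\bar X_t$ be stationary, both driven by the same innovations. We first show that, for some $\lambda>0$ and every $y$,

$$\mathsf P(|X_j^y-\bar X_j|>e^{-\lambda j})\to0\quad\text{as }j\to\infty. \tag{A.7}$$

The argument combines two known ideas on synchronization (cf. Baxendale, 1989; Flandoli et al., 2017).

Put $U_t=\mu'(\bar X_{t-1})p(\bar X_t)/p(\bar X_{t-1})$, where $p$ is now a probability density. A change of variables gives $\mathsf EU_t=1$. Since $p$ is not constant, neither is $U_t$, so $\mathsf E\log U_t<0$. The terms $\log p$ telescope, and the ergodic theorem gives

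$$\mathsf E\log\mu'(\bar X_0)=\mathsf E\log U_1=:-4\lambda<0.$$

Thus $\prod_{s=t}^{t+j-1}\mu'(\bar X_s)\le\Theta_te^{-3\lambda j}$ for all $j\ge0$, with a finite stationary $\Theta_t\ge1$.

As $\log\mu'$ is Lipschitz, there is $\epsilon>0$ such that $|\mu(x')-\mu(x)|\le e^\lambda\mu'(x)|x'-x|$ whenever $|x'-x|\le\epsilon$. By induction, $|X_t^y-\bar X_t|\le\epsilon/\Theta_t$ implies $|X_{t+j}^y-\bar X_{t+j}|\le\epsilon e^{-2\lambda j}$ for all $j$.

Given $\bar X_0$, the two chains are ordered and both converge in law to $\pi$. Hence $\mathsf E|\arctan X_t^y-\arctan\bar X_t|\to0$, and $X_t^y-\bar X_t\to0$ in probability. This proves (A.7).

Let $j_n=\lceil(\log n)^\varkappa\rceil$ with $1<\varkappa<1/\gamma$. Let $X_t'$ be the value at time $t$ of the chain restarted from $0$ at time $t-j_n$. Monotonicity, tightness of $\{X_t\}$ and (A.7) give

$$\epsilon_n:=\frac1n\sum_{t=1}^n\mathsf E\min\{1,n^{2/5}(X_t-X_t')^2\}\to0 .$$

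Choose $A_n\to\infty$ with $A_n\le\log n$ and $A_n^5\epsilon_n\to0$, and put $b=A_nn^{-1/5}$. With $\psi_b$ as in the proof of Corollary 3.1, compare the model $m=0$, $e_t=\eta_t$ with

$$m=\psi_b+\omega,\qquad e_t=\eta_t-\psi_b(X_t')-\omega,$$

where $\omega$ is chosen so that $\sum_lc_l=0$. As $X_t'$ has a bounded density, $\omega=O(b^3)$.

Both models belong to $\mathcal M$ for large $n$. In the second, take $e_{t,j}=e_t$ for $j\ge j_n$, and $e_{t,j}=\eta_t$ for $j<j_n$. The latter choice is allowed because $2b^2\le\exp(-j_n^\gamma)$. The derivatives of $\Gamma_j$ are bounded, and $F_e$ and $F_e(\cdot\mid x_0)$ are mixtures of standard normal laws shifted by $O(b^2)$.

In the second model, $Y_t=\eta_t+\psi_b(X_t)-\psi_b(X_t')$. Condition on $\{\varepsilon_t\}$, and note that $X_t-X_t'$ does not involve $\varepsilon_t$. The Kullback–Leibler divergence is then at most

$$\frac12\sum_t\mathsf E\{\psi_b(X_t)-\psi_b(X_t')\}^2\le Cb^5\sum_t\mathsf E\min\Big\{1,\frac{(X_t-X_t')^2}{b^2}\Big\}\le CA_n^5\epsilon_n\to0 .$$

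The total variation distance thus tends to zero, whereas the two values of $m(x_0)$ differ by at least $A_n^2n^{-2/5}\psi(0)/2$. ∎

**Proof of Corollary 4.1.** For $|\vartheta|<1$, apply Lemma A.1 and Corollary 3.1. For $\vartheta<-1$, $\mathsf E_xX_1^2-x^2\to(\vartheta+1)v<0$ as $|x|\to\infty$. Foster's criterion (Meyn and Tweedie, 2009, Theorem 11.3.4) gives positive Harris recurrence. Then $N_n$ is of order $n$ and Theorem 4.2 applies. ∎

**Proof of Lemma A.1.** We use Lamperti's test functions; see Aspandiiarov et al. (1996) and Chen (1999) for related bounds. For fixed $\theta>0$, Taylor's formula gives, as $|x|\to\infty$,

$$\mathsf E_x|X_1|^\theta-|x|^\theta=\tfrac\theta2|x|^{\theta-2}\{2xa(x)+(\theta-1)v+o(1)\}. \tag{A.8}$$

Choose $0<\theta_1<\theta_2<2$ and $L_0$ such that, for $|x|>L_0$, the expression in braces is at most $-1/C$ when $\theta=\theta_1$, and at least $1/C$ when $\theta\in\{\theta_2,2\}$. Taking even $\theta$ in (A.8), induction gives $\mathsf EX_t^{2q}\le C_q(1+t)^q$, uniformly over bounded starting points.

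As $f$ is positive and continuous, compact sets are small. The function $|x|^{\theta_1}$ tends to infinity and is superharmonic outside a compact set, so the chain is Harris recurrent (Meyn and Tweedie, 2009, Theorem 9.1.8). Split it by $P(x,\cdot)\ge s\nu$ for $|x|\le L_0$, where $\nu$ is uniform on $[2L_0,3L_0]$. For the first regeneration time $\tau$, Dynkin's formula gives

$$\mathsf E_y\sum_{t\le\tau}(1+|X_t|)^{\theta_1-2}\le C(1+|y|^{\theta_1}).$$

The number of visits to $[-L,L]$ in a block therefore has mean at most $CL^{2-\theta_1}$. By the strong Markov property, its mean from any starting point is at most $CL^2$, and so its second moment is at most $CL^4$.

Apply Wald's identities at the stopping time $T(n')+1$, and bound the square of the last block by the sum of the squares of all blocks. This gives (ii) and (iii) with $1+\mathsf ET(n)$ in place of $N_n$. Taking $\phi=I_{[-1,1]}$ shows that these two sequences have the same order.

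Next,

$$n/2\le\sum_{t\le n}\mathsf P(|X_t|\le C\sqrt n)\le CN_nn^{1-\theta_1/2},$$

which is the lower bound in (i). For the upper bound, start from $\nu$ and let $\tau'$ be the entrance time into $[-L_0,L_0]$. The submartingale property and Hölder's inequality give

$$(2L_0)^{\theta_2}\le L_0^{\theta_2}+C_qn^{\theta_2/2}\,\mathsf P(\tau'>n)^{1-\theta_2/(2q)} .$$

As $q$ is arbitrary, the block length $\ell\ge\tau'$ satisfies $\mathsf P(\ell>n)\ge n^{-\theta_2/2-o(1)}$. Wald's identity gives $\{1+\mathsf ET(n)\}\mathsf E(\ell\wedge n)\le2n$, whence $N_n\le n^{\theta_2/2+o(1)}$. It also gives

$$\mathsf P(\ell_1+\dots+\ell_j>n/4)\le4j\,\mathsf E(\ell\wedge n)/n\le Cj/N_n .$$

Together with Markov's inequality for $T(n)$, this proves (i) and null recurrence.

Finally, let $\zeta'=\zeta\wedge\lfloor3n/4\rfloor$. On $\{\zeta>n_0\}$ we have $|X_{\zeta'}|\le R+C+\max_{t\le n}|\varepsilon_t|$. Dynkin's formula with $\theta=2$ yields $\mathsf E(\zeta'-n_0)\le C(R^2+N_n)=o(n)$, which proves (iv). ∎

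**Proof of Lemma A.2.** By Assumptions 2 and 4 and invariance, the first two derivatives of $J_j$ are bounded by $C\int e^{-|x-\mu(y)|/C}\pi(dy)$. This is locally bounded in $x$ by Lemma A.1(ii).

Let $\Pi_j\phi=\int\mathsf E_y\phi(X_j,e_{j,j})\pi(dy)$, where $\phi(x,c)$ is bounded by one, is 1-Lipschitz in $c$, and vanishes for $|x-x_0|>2$. By invariance, $\Pi_j\phi=\int\mathsf E_y\phi(X_{j+1},e_{j+1,j})\pi(dy)$. Splitting the integral at $|y|=j^2$ and using (A.1),

$$|\Pi_{j+1}\phi-\Pi_j\phi|\le Cj^4\delta_j+Ce^{-j^2/C}.$$

Hence $|\Pi_i\phi-\Pi_j\phi|\le C\exp(-j^\gamma/2)$ for $i>j$.

Use as test function the product of a density of width $u$ in $x$ and a ramp of width $u$ in $c$. This gives $|J_i-J_j|\le Cu+Cu^{-2}\exp(-j^\gamma/2)$. Optimizing in $u$ proves uniform convergence at the stated rate, and the gradient bounds pass to the limit. The assertion about marginal distributions follows directly from Assumption 4. ∎

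**Proof of Lemma A.3.** Let $|\phi(x,c)|\le CI(|x-x_0|\le h)$. Put $\phi_t=\phi(X_t,e_t)$, $\bar\phi_t=\mathsf E(\phi_t\mid\mathcal F_{t-1})$, $\phi^\dagger(y)=\mathsf E_y\phi_k$ and

$$\Pi\phi=\pi\phi^\dagger=\iint\phi(x,c)J(x,dc)\,dx.$$

We have $|\bar\phi_t|\le Che^{-|X_{t-1}|/C}$. The variables $\bar\phi_t-\phi^\dagger(X_{t-k})$, $t\ge k$, are centered and are uncorrelated at lags of $k$ or more. Their sum therefore has second moment at most $Ckh^2N_n$.

Also $|\phi^\dagger|\le Ch$, and by (A.1) the part of $\phi^\dagger$ outside $[-k^2,k^2]$ contributes negligibly. Lemma A.1(iii) gives $\sum_t\bar\phi_t=T(n)\Pi\phi+O_P(k^Ch\sqrt{N_n})$. Hence

$$\sum_t\phi_t=T(n)\Pi\phi+\sum_t(\phi_t-\bar\phi_t)+o_P(\sqrt{N_nh}). \tag{A.9}$$

The martingale in (A.9) has variance at most $\sum_t\mathsf E\phi_t^2\le CN_nh$. Taking $\phi_t=K_t$ and $\phi_t=K_t\{I(Y_t\le y)-G_Y(y)\}$ proves the first two assertions.

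For the difference of the latter functions at $y=q_l^h+ur_n$ and $y=q_l^h$, the variance is $O(N_nhr_n)$ by Assumption 4. Thus $\widehat F(q_l^h+ur_n)=\widehat F(q_l^h)+ur_n\varphi_l+o_P(r_n)$ for each fixed $u$. By monotonicity,

$$\widehat b_l-q_l^h=\{\tau_l-\widehat F(q_l^h)\}/\varphi_l+o_P(r_n).$$

Now take $\phi_t=K_t\sum_lw_l\{\tau_l-I(Y_t\le q_l^h)\}/\varphi_l$. Then $\Pi\phi=0$ and $\Pi\phi^2/h=p(x_0)\sigma_*^2(x_0)+o(1)$. Along a subsequence, the latter tends to some $\varsigma^2\in(0,\infty)$. It remains to show that $\sum_t\phi_t/\sqrt{T(n)h}\xrightarrow{d}\mathsf N(0,\varsigma^2)$.

Let $A=[x_0-1,x_0+1]$, $A_h=[x_0-h,x_0+h]$ and

$$d_t=\frac{\phi_t-\bar\phi_t}{\sqrt{N_nh}},\qquad\mathcal L=\frac{\#\{1\le t\le n:X_t\in A\}}{\pi(A)N_n}=\frac{T(n)}{N_n}+o_P(1).$$

Then $\max_t|d_t|\le Cr_n$, and (A.9) applied to $\phi^2$ gives $\sum_td_t^2=\varsigma^2\mathcal L+o_P(1)$. Following McLeish (1974), fix $\theta\in\mathbb R$ and $H>0$, and define the bounded martingale

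$$\mathcal E_t=\prod_{s\le t}\Big\{1+\mathrm i\theta d_sI\Big(\sum_{u<s}d_u^2\le H\Big)\Big\}.$$

We claim that, for every bounded function $\Psi$,

$$\mathsf E[\mathcal E_n\Psi(\mathcal L)]-\mathsf E\Psi(\mathcal L)\to0. \tag{A.10}$$

Put $\Psi_t=\mathsf E[\Psi(\mathcal L)\mid\mathcal F_t]$. By orthogonality of martingale increments, the left side of (A.10) is bounded in modulus by

$$Cr_n\sum_t\mathsf E|\phi_t(\Psi_t-\Psi_{t-1})|.$$

Given $\mathcal F_{t-1}$, on $\{X_t\in A\}$, the Markov property shows that $\Psi_{t+1}-\Psi_{t-1}$ is a function $\chi(X_{t+1})$ of $X_{t+1}$ alone. If $X_t=x\in A$, the Cauchy–Schwarz inequality and the last condition of Assumption 2 give, for every $x'\in A$,

$$(\Psi_t-\Psi_{t-1})^2=\Big\{\int\chi(y)f(y-\mu(x))dy\Big\}^2\le C\int\chi^2(y)f(y-\mu(x'))dy .$$

Averaging over $x'$ with respect to $P(X_{t-1},\cdot)$ bounds this by $CQ_t/P(X_{t-1},A)$. Here $Q_t=\mathsf E[(\Psi_{t+1}-\Psi_{t-1})^2\mid\mathcal F_{t-1}]$, and $\sum_t\mathsf EQ_t\le C$. A second use of the Cauchy–Schwarz inequality bounds the left side of (A.10) by

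$$Cr_n\Big\{\sum_t\mathsf E\frac{P(X_{t-1},A_h)^2}{P(X_{t-1},A)}\Big\}^{1/2}.$$

The ratio is $O(h^2)$ for $X_{t-1}$ in any fixed compact set, and is at most $Che^{-|X_{t-1}|/C}$ everywhere. By Lemma A.1(ii), the sum is $o(N_nh)$. This proves (A.10).

Take $\Psi(x)=\psi(x)e^{-\theta^2\varsigma^2x/2}$, with $\psi$ continuous and compactly supported, and take $H$ large. Since $e^{\mathrm ix}=(1+\mathrm ix)\exp\{-x^2/2+O(|x|^3)\}$, we get

$$\mathsf E\big[\psi(\mathcal L)e^{\mathrm i\theta\sum_td_t}\big]-\mathsf E\big[\psi(\mathcal L)e^{-\theta^2\varsigma^2\mathcal L/2}\big]\to0 .$$

Every limit point of $(\sum_td_t,\mathcal L)$ is therefore of the form $(\varsigma\sqrt{\mathcal L_\infty}\,\mathsf N,\mathcal L_\infty)$, with $\mathsf N$ standard normal and independent of $\mathcal L_\infty$. By Lemma A.1(i), $\mathcal L_\infty>0$ almost surely, and the result follows. ∎

**Proof of Lemma A.4.** Consider two autoregressions $X^{(1)}$ and $X^{(2)}$ with maps $\mu_1$ and $\mu_2$, the same starting point and the same innovations. If $\mu_2$ is nondecreasing and $|\mu_2(x)-x|\le2k$, we claim that

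$$\mathsf E|X_k^{(2)}-X_k^{(1)}|\le Ck^2\sum_{j<k}\mathsf E|\mu_2-\mu_1|(X_j^{(1)}). \tag{A.11}$$

To see this, compare the hybrid paths that use $\mu_1$ for the first $j$ and the first $j+1$ steps, respectively, and $\mu_2$ afterwards. Condition on all innovations except $\varepsilon_{j+1}$. The two end points are $\Lambda(u+\varepsilon_{j+1})$ and $\Lambda(u'+\varepsilon_{j+1})$, where $|u-u'|=|\mu_2-\mu_1|(X_j^{(1)})$. The function $\Lambda$ is nondecreasing and within $2k^2$ of a translation.

By monotonicity, the mean absolute difference of the end points equals the absolute difference of their means. This is at most $|u-u'|(1+2k^2\|f'\|_1)$. Summing over $j$ gives (A.11), and (i) follows.

We next bound the error of $\widehat a$. Approximation by piecewise quadratics with discretized coefficients and break points gives $\log\#\mathcal N\le k^Ch^{-5/6}$. For $\tilde a\in\mathcal N$, write $D=(\tilde a-a)I_{[-2k^2,2k^2]}$, so that $|D|\le2k$. Let $\widehat D$ correspond to $\widehat a$, and $D_*$ to an element of $\mathcal N$ nearest to $a$.

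The processes $\exp\{\pm k^{-2}\sum_tD(X_t)\varepsilon_{t+1}-Ck^{-4}\sum_tD^2(X_t)\}$ are supermartingales. With probability at least $1-2/n$, simultaneously over $\mathcal N$,

$$\Big|\sum_{t<n_0}D(X_t)\varepsilon_{t+1}\Big|\le Ck^{-2}\sum_{t<n_0}D^2(X_t)+k^2\log(n\#\mathcal N).$$

Also $\mathsf E\sum_tD_*^2(X_t)\le Ck^4N_nh^5\le k^C$. Comparing the least squares criteria of $\widehat D$ and $D_*$ gives

$$\sum_{t<n_0}\widehat D^2(X_t)=O_P(k^Ch^{-5/6}).$$

For adapted $A_i\in[0,1]$ with conditional means $\bar A_i$, the process $\exp\sum_i(\bar A_i/2-A_i)$ is a supermartingale. Apply this to $D^2(X_{t+j})/(4k^2)$, conditioning on $\mathcal F_t$, for each $j<k$ and each residue class of $t$ modulo $k$. A union bound over these choices and over $\mathcal N$ gives

$$\sum_{j<k}\sum_{t\le n_0-k}P^j\widehat D^2(X_t)=O_P(k^Ch^{-5/6}).$$

By the Cauchy–Schwarz inequality and (A.1),

$$\sum_{t\in\mathcal T}\sum_{j<k}P^j|\widehat a-a|(X_t)=O_P(k^CN_nh^{1/12}r_n). \tag{A.12}$$

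Let $\mathsf G(y,c)=\mathsf E_y[K((X_k-x_0)/h)I(e_k\le c)]$. The map $u\mapsto f(u)\Gamma_k(c,u\mid w)$ is uniformly Lipschitz. Integrating over the last coordinate of the window and using (A.11),

$$\Big|\mathsf E_V[W^d(V)I(g_k(V)\le c)]-\sum_{t\in\mathcal T}\mathsf G(X_t,c)\Big|\le Chk^2\sum_{t\in\mathcal T}\sum_{j<k}\{P^j|\widehat a-a|(X_t)+|d|\}.$$

The right side is $o_P(\kappa_nr_n)$ by (A.12) and (A.2).

Finally, $\pi\mathsf G(\cdot,c)=hp_hG(c)$, to which $|y|>k^2$ contributes negligibly. Both $\mathsf G$ and $\partial_c\mathsf G$ are bounded by $Ch$. Apply Lemma A.1(iii) to each, and use the inequality $\sup\chi^2\le C\int(\chi^2+\chi'^2)$ on a bounded interval. This gives

$$\sum_{t\in\mathcal T}\mathsf G(X_t,c)=\kappa_nG(c)+O_P(k^Ch\sqrt{N_n})$$

uniformly in the stated range of $c$. The remainder is $o_P(\kappa_nr_n)$, which proves (ii). ∎

**Proof of Lemma A.5.** Let $a^\circ=a$ on $\{|x|\ge R/2\}$, and let $a^\circ$ be linear in between. Then $|a^\circ|\le C/R$, and its Lipschitz constant is at most $C/R^2$.

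From time $\zeta$, run the chain with drift $a^\circ$. Over $B(k+1)$ steps its maximal displacement is $O_P(\sqrt{Bk})+O(Bk/R)=o_P(R)$. It therefore agrees with the true chain with probability tending to one. Moreover, $s_B\le n$ and $\max_{t\le n}|\varepsilon_t|\le\sqrt k$ with probability tending to one. The displacement within a window is then at most $k^2$, which gives the bound $\rho$.

For the modified chain, condition on $X_{s_{i-1}}$ and on the $i$th window $V_i$. Then

$$X_{s_i}-X_{s_{i-1}}-S(V_i)=u+\chi(u),\qquad u=\varepsilon_{s_{i-1}+1},$$

where $|\chi|\le Ck/R$ and $\chi$ has Lipschitz constant at most $Ck/R^2$. The Hellinger distance between the law of $u+\chi(u)$ and $f$ is

$$\Big\|\sqrt f-\sqrt{f(\cdot+\chi)(1+\chi')}\Big\|_2\le C\|\chi\|_\infty\|(\sqrt f)'\|_2+C\|\chi'\|_\infty\le Ck/R .$$

This bound is uniform in the conditioning variables. Given $\mathcal F_\zeta$, the Hellinger affinity between the sequence of positions and windows and the stated random walk is therefore at least $(1-Ck^2/R^2)^B$. It tends to one because $Bk^2/R^2\le2k^{-2}$. A maximal coupling completes the proof. ∎

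**Proof of Lemma A.6.** Let $f_j$ be the $j$-fold convolution of $f$. Its Fisher information is at most $j^{-1}\int f'^2/f$ (Stam, 1959). Using the Cauchy–Schwarz inequality, and then splitting the convolution into two halves,

$$\|f_j\|_\infty\le\|f_j'\|_1\le Cj^{-1/2},\qquad\|f_j'\|_\infty\le C/j. \tag{A.13}$$

After centering, we may assume that $\mathsf E_V\phi(z,V)=0$ for every $z$. Put $A=\mathsf E_V[\bar\phi|S|]\le C(k\mathsf E_V\bar\phi^2)^{1/2}$.

For $j>i\ge B_1$, the variable $Z_j-Z_i-S(V_j)$ is independent of $V_j$ and of the walk up to index $i$. It has density $f_q$ for some $q\ge j-i$. Write $\mathsf E_i$ for conditional expectation given $\mathcal G$ and the walk up to $i$. For a bounded vector function $\theta$,

$$\mathsf E_i[\theta(Z_j)^\top\phi(Z_j,V_j)]=\mathsf E_V\int\theta(z)^\top\phi(z,V)\{f_q(z-Z_i-S(V))-f_q(z-Z_i)\}dz .$$

By (A.13), this is at most $CA(j-i)^{-1/2}\sup\|\theta\|$ in absolute value.

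With constant $\theta$, we find that $\mathsf E_i\phi(Z_j,V_j)$ is a function of $Z_i$ of norm at most $CA(j-i)^{-1/2}$. Now use this function as $\theta$, with $(B_1,i)$ in place of $(i,j)$. The $(i,j)$ cross moment is then at most $CA^2(i-B_1)^{-1/2}(j-i)^{-1/2}$. These bounds sum to at most $CA^2B_2$, and the diagonal terms contribute at most $B_2\mathsf E_V\bar\phi^2$. ∎

**Proof of Lemma A.7.** We condition on $\mathcal F_\zeta$. Call an index $j$ *isolated* if fewer than $2B_0$ of $Z_1,\dots,Z_{j-1}$ lie within $h_0$ of $Z_j$. Reversing the increments shows that the probability of this event is nonincreasing in $j$.

Partition the line into cells of length $h_0$. Each cell contains $Z_j$ for at most $2B_0+1$ isolated indices. The expected number of cells visited by $Z_1,\dots,Z_{B_1}$ is at most $C\sqrt{kB_1}/h_0$. Any $i\ge B_1$ is therefore isolated with probability at most

$$CB_0\sqrt{k}/(h_0\sqrt{B_1})=C/\sqrt k.$$

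For $B_1<i\le B$, (A.13) shows that the expected number of $j\in(B_1,i)$ with $|Z_j-Z_i|\le h_0$ is at most $Ch_0\sqrt{B_2/k}\le CB_0/\sqrt k$. Thus $\mathsf P(\iota(Z_i)=0)\le C/\sqrt k$, which proves the first assertion.

Now fix $z$. Suppose that $|\phi(x,V)|\le I(|x-z|\le h_0)$ and $\int\mathsf E_V\phi(x,V)dx=0$. Then $\mathsf E|\phi(Z_i,V_i)|\le Ch_0/\sqrt i$. For $j>i$, the conditional mean of $\phi(Z_j,V_j)$ given the walk up to $i$ is

$$\mathsf E_V\int\phi(x,V)\{f_q(x-Z_i-S(V))-f_q(z-Z_i)\}dx,$$

with $q\ge j-i$. By (A.13), it is at most $Ch_0k/(j-i)$ in absolute value. Since $h_0k\log n\to0$,

$$\mathsf E\Big\{\sum_{i\le B_1}\phi(Z_i,V_i)\Big\}^2\le Ch_0\sqrt{B_1}. \tag{A.14}$$

This is the cancellation that underlies the result of Wang and Phillips (2009).

Let $y=m(z)+\sigma(z)(c_l+u)$, where $Ch_0^2\le u\le1/C$ and $C$ is large. By Assumption 6, uniformly in $z$,

$$\bar\tau:=\frac1{2h_0}\int_{z-h_0}^{z+h_0}F_e\Big(\frac{y-m(x)}{\sigma(x)}\Big)dx=F_e(c_l+u)+O(h_0^2)\ge\tau_l+u/C .$$

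Apply (A.14) to

$$\phi(x,V)=I(|x-z|\le h_0)\big[I\{m(x)+\sigma(x)g_k(V)\le y\}-\bar\tau\big].$$

If $\iota(z)=1$ and $\widehat q_l(z)>y$, the sum in (A.14) is at most $-uB_0/C$. The lower tail is treated in the same way, and Chebyshev's inequality gives

$$\mathsf P\big\{\iota(z)=1,\ |\widehat q_l(z)-m(z)-\sigma(z)c_l|>\sigma(z)u\big\}\le\frac{Ch_0\sqrt{B_1}}{u^2B_0^2}\le\frac{k^Cn^{-2/5}}{u^2}.$$

For large $n$, the floor $1/k$ can only reduce the error of $\alpha_2(z)$. Integrating over $u$ and using $h_0^4=n^{-2/5}$, we obtain

$$\mathsf E[\iota(z)\{\Delta^2(z)\wedge1\}]\le k^Cn^{-2/5}.$$

With probability tending to one, all $Z_i$ lie within $\sqrt n$ of $Z_0$. Given $\mathcal G$, the densities of $Z_{B_1+1},\dots,Z_B$ sum to at most $C\sqrt{B_2}$. Integrating the last display over $|z-Z_0|\le\sqrt n$ therefore gives

$$\sum_{i\in\mathcal R}\{\Delta^2(Z_i)\wedge1\}=O_P(k^C\sqrt{nB_2}\,n^{-2/5}).$$

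Since $n\le k^CB_2$, the second assertion follows. ∎

## References

Aspandiiarov, S., Iasnogorodski, R., Menshikov, M., 1996. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. Ann. Probab. 24, 932–960.

Baxendale, P.H., 1989. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. Probab. Theory Related Fields 81, 521–554.

Bertail, P., Durot, C., Fernández, C., 2024. Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Chen, C., Stengos, T., 2026. Threshold regression with a nearly integrated threshold variable. arXiv:2610.39871.

Chen, X., 1999. How often does a Harris recurrent Markov chain recur? Ann. Probab. 27, 1324–1346.

Duffy, J.A., 2017. Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. Econometric Theory 33, 1387–1417.

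Flandoli, F., Gess, B., Scheutzow, M., 2017. Synchronization by noise for order-preserving random dynamical systems. Ann. Probab. 45, 1325–1350.

Franke, J., Kreiss, J.-P., Mammen, E., 2002. Bootstrap of kernel smoothing in nonlinear time series. Bernoulli 8, 1–37.

Gao, J., Tjøstheim, D., Yin, J., 2013. Estimation in threshold autoregressive models with a stationary and a unit root regime. J. Econometrics 172, 1–13.

Kai, B., Li, R., Zou, H., 2010. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. J. R. Stat. Soc. Ser. B 72, 49–69.

Karlsen, H.A., Myklebust, T., Tjøstheim, D., 2007. Nonparametric estimation in a nonlinear cointegration type model. Ann. Statist. 35, 252–299.

Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Lamperti, J., 1960. Criteria for the recurrence or transience of stochastic process I. J. Math. Anal. Appl. 1, 314–330.

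Lamperti, J., 1963. Criteria for stochastic processes II: passage-time moments. J. Math. Anal. Appl. 7, 127–145.

Li, D., Li, R., 2016. Local composite quantile regression smoothing for Harris recurrent Markov processes. J. Econometrics 194, 44–56.

McLeish, D.L., 1974. Dependent central limit theorems and invariance principles. Ann. Probab. 2, 620–628.

Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, second ed. Cambridge University Press.

Mosaferi, S., Kaiser, M.S., 2021. Nonparametric cointegrating regression functions with endogeneity and semi-long memory. arXiv:2111.00972.

Newey, W.K., Powell, J.L., Vella, F., 1999. Nonparametric estimation of triangular simultaneous equations models. Econometrica 67, 565–603.

Nummelin, E., 1984. General Irreducible Markov Chains and Non-negative Operators. Cambridge University Press.

Phillips, P.C.B., Su, L., 2011. Non-parametric regression under location shifts. Econom. J. 14, 457–486.

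Stam, A.J., 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inform. Control 2, 101–112.

Sun, J., Gai, Y., Lin, L., 2013. Weighted local linear composite quantile estimation for the case of general error distributions. J. Statist. Plann. Inference 143, 1049–1063.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Wang, Q., Phillips, P.C.B., 2009. Structural nonparametric cointegrating regression. Econometrica 77, 1901–1948.

Wang, Q., Phillips, P.C.B., 2016. Nonparametric cointegrating regression with endogeneity and long memory. Econometric Theory 32, 359–401.

Wu, W.B., 2005. Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA 102, 14150–14154.
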